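# Exact Conditions on the Alarm Levels for Adaptive Safety with Control Barrier Functions and Triggered Batch Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety-triggered Batch Least-Squares Identifier (BaLSI) refits a model whenever a Control Barrier Function falls to the next alarm level $\chi_i$. Its known guarantee needs finitely many parameters and no disturbance. In this paper, the levels that remain usable without these restrictions are determined. Exact state measurements, instantaneous updates and a feasible barrier constraint with rate function $\alpha$ are assumed, and the estimate is projected onto the parameters consistent with the data. For each of three classes of systems, Zeno behavior of bounded solutions is excluded throughout the class if and only if

$$\sum_i\min\{\delta_i/\alpha(\chi_i),\ \delta_i^q\}=\infty,\qquad \delta_i=\chi_i-\chi_{i+1}.$$

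Under bounded disturbances $q=1/2$, for any number of parameters and whether or not the bound is known. Without disturbances, $q=2/5$ for Lipschitz regressors with infinitely many parameters, and $q=1/(r+1)$ for an unknown Sobolev function of one coordinate, of integer order $r\ge2$. Geometric levels fail in all three classes. When $\alpha$ is at most linear near zero, they work for disturbance-free Gevrey regressors of one coordinate exactly up to order two, and a rule that counts the updates works in every class.

## 1 Introduction

Safety constraints are commonly enforced by a Quadratic Program (QP) that combines a Control Barrier Function (CBF) with a relaxed Control Lyapunov Function (CLF) (Ames et al., 2017). The QP needs a model, so the model has to be learned without leaving the safe set.

Many adaptive schemes keep a margin that covers the estimation error (Taylor and Ames, 2020; Lopez et al., 2021). The margin vanishes under persistent excitation in Gutierrez and Hoagg (2024), and without excitation in Fisher et al. (2025). Kamaldar (2026) treats finitely many parameters by an update law whose gain is singular at the boundary. For nonparametric models, Lederer et al. (2024) obtain Zeno-free learning and safety with high probability by tightening the constraint with Gaussian process error bounds. Lanza et al. (2025) avoid the model altogether by means of funnel control.

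Shen et al. (2024) take a different route, based on the BaLSI of Karafyllis and Krstić (2018) and Karafyllis et al. (2020). Their QP uses the estimate as if it were exact. The model is refitted when the CBF reaches an alarm level, and the level is then multiplied by a constant in $(0,1)$. With $p$ parameters and no disturbance, the estimate changes at most $p$ times. Model errors therefore use up at most $p$ levels, and the spacing of the levels matters little.

A disturbance, or an unknown function in place of a parameter vector, can force infinitely many updates. Each update uses up a level, so all levels may be spent in finite time. This paper asks *how fast the alarm levels may decrease*. To the best of our knowledge, the question has not been studied. Three contributions are made, for exactly measured states, instantaneous updates and a feasible barrier constraint.

- For each of three classes of systems, a necessary and sufficient condition on the levels is found for excluding Zeno behavior of bounded solutions. It holds for every extended class $\mathcal K$ function $\alpha$. No excitation, parameter bound or margin for the estimation error is used.
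- The limits of geometric levels are located. Under any known positive disturbance bound, they fail on every system with a boundary point near which the constraint is active and uncertain. Without disturbances, and for $\alpha$ at most linear near zero, they work for all Gevrey regressors of one coordinate exactly when the order is at most two.
- For such $\alpha$, replacing the constant ratio by $m/(m+1)$, where $m$ counts the updates, is shown to work in all cases. In the setting of Shen et al. (2024), the factor lost to updates becomes polynomial in $p$ instead of exponential.

Section 2 states the problem and Section 3 describes the scheme. The results are proved in Section 4. Section 5 gives an example and Section 6 concludes.

**Notations.** $\mathcal H$ is a real Hilbert space of dimension $p\le\infty$. Linear maps carry the operator norm, and $^T$ denotes the adjoint. Gradients are columns. An extended class $\mathcal K$ function is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. Along a solution, $h(x(t))$ is written $h(t)$.

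## 2 Preliminaries and Problem Formulation

The system under study is

$$\dot x=f(x)+\phi(x)^T\theta+g(x)u+d(t),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^l$ and unknown $\theta\in\mathcal H$. For each $x$, the regressor $\phi(x):\mathbb R^n\to\mathcal H$ is linear. The disturbance is measurable, with $\|d(t)\|\le\bar d$. The safe set is $\mathcal C=\{x:h(x)\ge0\}$. The maps $f,g,\phi,\nabla h$ are known and locally Lipschitz.

### 2.1 Preliminaries

**Definition 1.** The regressor *depends on one coordinate* if $\phi(x)^T\vartheta=b\langle\psi(z),\vartheta\rangle$, where $z$ is a coordinate of $x$, $b\in\mathbb R^n$ is a unit vector and $\psi:\mathbb R\to\mathcal H$. It is *Gevrey of order $s>1$* if, in addition, $\psi$ is smooth and each compact interval has a constant $A$ with $\|\psi^{(j)}\|\le A^{j+1}(j!)^s$ for all $j\ge0$.

**Definition 2.** For an integer $r\ge2$, $W_r$ is the Sobolev space of functions on $\mathbb R$ with norm

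$$\|\vartheta\|^2=\sum_{j<r}\vartheta^{(j)}(0)^2+\int_{\mathbb R}\vartheta^{(r)}(z)^2dz .$$

The *Sobolev model of order $r$* is $\mathcal H=W_r$ with $\phi(x)^T\vartheta=b\,\vartheta(z)$.

A drag force that is an unknown function of the velocity is a typical use of this model.

### 2.2 Problem Formulation

Put $\xi^*=(\theta,\bar d)$. Its estimates $\xi=(\vartheta,\rho)$ range over $\Omega=\mathcal H\times\{\bar d\}$ if $\bar d$ is known, and over $\Omega=\mathcal H\times[0,\infty)$ otherwise. For an extended class $\mathcal K$ function $\alpha$, the barrier constraint is

$$\nabla h^T\big(f+\phi^T\vartheta+gu\big)-\rho\|\nabla h\|\ge-\alpha(h).\tag{2}$$

For $\xi=\xi^*$, this is the robust CBF condition of Jankovic (2018). It contains no term for the estimation error. Given a CLF $V$, a desired decay $W$ and a positive definite $H$, the certainty equivalence input solves

$$\min_{v=(u,\zeta)}\ \tfrac12v^TH(x)v+F(x)^Tv\quad\text{s.t. (2) and }\ \nabla V^T(f+\phi^T\vartheta+gu)+W\le\zeta .\tag{3}$$

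The positive results use only the following properties.

**Assumption 1.** $h(x(0))>0$. The feedback $u=k(x,\xi)$ is continuous on $\mathcal C\times\Omega$, is bounded on bounded sets, and satisfies (2).

**Remark 1.** Suppose that the data of (3) are continuous, and that at each point of $\mathcal C$ either $\nabla h^Tg\ne0$, or $\nabla h=0$ and $h>0$. Then (3) is strictly feasible. Its minimizer is a continuous function of the finite-dimensional vector $(x,\phi(x)^T\vartheta,\rho)$, and so has the required properties.

Three classes of systems satisfying Assumption 1 are considered, each with an exponent $q$.

| Class | Disturbance | Model | $q$ |
|---|---|---|---|
| D | any $\bar d$, known or not | any regressor, $p\le\infty$ | $1/2$ |
| L | $\bar d=0$, known | any regressor, $p\le\infty$ | $2/5$ |
| S$_r$ | $\bar d=0$, known | Sobolev, order $r\ge2$ | $1/(r+1)$ |

Class D contains the other two. The problem is to find all sequences of alarm levels that work for a given class.

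## 3 Adaptive Safety Controller Design

Let $0=\tau_0<\tau_1<\cdots$ be the triggering moments. *Step $i$* is the interval $[\tau_i,\tau_{i+1})$, of length $\Delta_i$. On it, $u=k(x,\xi_i)$ with $\xi_i=(\hat\theta_i,\hat\rho_i)$. The initial estimate $\xi_0\in\Omega$ is arbitrary.

### 3.1 Batch Identifier

Let $\Xi(\tau)$ be the set of $(\vartheta,\rho)\in\Omega$ such that

$$\Big\|x(t)-x(t')-\int_{t'}^t\big(f+gu+\phi^T\vartheta\big)\Big\|\le\rho\,(t-t'),\qquad 0\le t'\le t\le\tau .$$

Only states and inputs enter this definition. By differentiation, it is equivalent to

$$\|\phi(x(t))^T(\theta-\vartheta)+d(t)\|\le\rho\quad\text{for almost all }t\le\tau.\tag{4}$$

The sets $\Xi(\tau)$ are closed and convex, decrease with $\tau$, and contain $\xi^*$. The update law is

$$\xi_{i+1}=\operatorname*{argmin}_{\xi\in\Xi(\tau_{i+1})}\|\xi-\xi_i\|^2.\tag{5}$$

**Remark 2.** If $p<\infty$ and $\bar d=0$ is known, (4) is equivalent to the normal equations of the BaLSI. Then (5) is exactly the update law of Shen et al. (2024). Under a disturbance, $\theta$ need not solve the normal equations, and (4) is the usual set-membership substitute. Projection onto consistent models, and the treatment of $\bar d$ as one more parameter, both appear in Ho et al. (2021).

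### 3.2 Safety Triggered Condition

Let $\chi_0=h(x(0))>\chi_1>\chi_2>\cdots>0$ and $\delta_i=\chi_i-\chi_{i+1}$. With a constant $\Delta_{\max}>0$, the trigger of Shen et al. (2024) is

$$\tau_{i+1}=\min\big\{\inf\{t>\tau_i:h(t)=\chi_{i+1}\},\ \tau_i+\Delta_{\max}\big\}.\tag{6}$$

Thus $h\ge\chi_{i+1}$ on $[0,\tau_{i+1}]$. Step $i$ *ends with an alarm* if $h(\tau_{i+1})=\chi_{i+1}$. The levels in that paper follow the *geometric rule*

$$\chi_1=\min\{\bar\chi,\gamma_0h(x(0))\},\qquad\chi_{i+1}=\gamma_1\chi_i\quad(i\ge1),\tag{7}$$

where $\bar\chi>0$ and $\gamma_0,\gamma_1\in(0,1)$.

**Definition 3.** A solution is *Zeno* if $\tau_\infty=\lim\tau_i$ is finite and $x$ is bounded on $[0,\tau_\infty)$. A *schedule* is a fixed sequence $\chi_1>\chi_2>\cdots$ tending to zero. It is *admissible* for a class if no system of the class has a Zeno solution with $h(x(0))>\chi_1$.

A maximal solution that is not Zeno either exists for all time with $h>0$, or is unbounded in finite time. The latter can occur even with a known model, and it is impossible if $\mathcal C$ is compact.

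The following *counting rule* is also analyzed. Fix $a\in(0,1]$ and $\chi_1\in(0,\chi_0)$, and put $m_1=1$. For $i\ge1$, let

$$\chi_{i+1}=\Big(\frac{m_i}{m_i+1}\Big)^a\chi_i,\qquad m_{i+1}=\begin{cases}m_i+1,&\xi_{i+1}\ne\xi_i,\\ m_i,&\xi_{i+1}=\xi_i.\end{cases}\tag{8}$$

The next assumption is also made by Shen et al. (2024). It is not needed in Theorems 1 and 2.

**Assumption 2.** There is $\kappa>0$ with $\alpha(w)\le\kappa w$ for $0\le w\le\chi_1$.

## 4 Stability Analysis

Two lemmas are established first. Put $R=\|\xi_0-\xi^*\|$ and $\mu_i=\|\xi_{i+1}-\xi_i\|$. The first lemma is a standard property of projections (Bauschke and Borwein, 1996).

**Lemma 1.** *Under (5), $\|\xi_i-\xi^*\|\le R$ for all $i$, and $\sum_i\mu_i^2\le R^2$.*

**Proof.** Since $\xi^*\in\Xi(\tau_{i+1})$, the projection inequality gives $\|\xi_{i+1}-\xi^*\|^2+\mu_i^2\le\|\xi_i-\xi^*\|^2$. Sum over $i$. ∎

**Remark 3.** Applying (4) to $\xi_{i+1}$ gives $\|\phi^T(\theta-\hat\theta_i)+d\|\le\hat\rho_i+(1+\|\phi\|)\mu_i$ almost everywhere on step $i$. In class L, the model error $\phi^T(\theta-\hat\theta)$ therefore tends to zero along every bounded global solution.

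Define

$$\eta(t)=(\phi\nabla h,\,-\|\nabla h\|)\in\mathcal H\times\mathbb R,\qquad \sigma(t)=\bar d\,\|\nabla h\|+\nabla h^Td\ \ge0,$$

and put $e(t)=\langle\eta(t),\xi_i-\xi^*\rangle-\sigma(t)$ on step $i$. From (1) and (2), almost everywhere,

$$\dot h\ge-\alpha(h)-e.\tag{9}$$

From (4) and the Cauchy–Schwarz inequality,

$$\xi\in\Xi(\tau)\ \Longrightarrow\ \langle\eta(t),\xi-\xi^*\rangle\le\sigma(t)\quad\text{for almost all }t\le\tau.\tag{10}$$

Lemma 1 gives only a square-summable bound on the errors of successive steps. The next lemma bounds their sum, in any dimension.

**Lemma 2.** *Let $\Lambda$ bound the norm and the Lipschitz constant of $\eta$ on $[0,T]$. Let $J$ be a finite set of steps completed by time $T$. For $i\in J$, let $\bar e_i$ be the mean of $e$ over an interval $I_i\subset[\tau_i,\tau_{i+1}]$ of positive length. Then*

$$\sum_{i\in J}\bar e_i\le R\Lambda(1+T).$$

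**Proof.** Let $\bar\eta_i,\bar\sigma_i$ be the means over $I_i$, and let $t_i$ be its midpoint. Take consecutive elements $j<i$ of $J$. Since $I_j\subset[0,\tau_i]$, (10) gives $\langle\bar\eta_j,\xi_i-\xi^*\rangle\le\bar\sigma_j$. Since $I_j$ precedes $I_i$, we have $\|\bar\eta_i-\bar\eta_j\|\le\Lambda(t_i-t_j)$. Hence

$$\bar e_i=\langle\bar\eta_i,\xi_i-\xi^*\rangle-\bar\sigma_i\le\bar\sigma_j-\bar\sigma_i+R\Lambda(t_i-t_j).$$

The first element of $J$ satisfies $\bar e_i\le R\Lambda-\bar\sigma_i$. The sum of these inequalities telescopes, and the last $\bar\sigma_i$ is nonnegative. ∎

The first main result bounds the levels that can be spent in a given time. The levels may depend on the data.

**Theorem 1.** *Consider a system of class D, L or S$_r$, with exponent $q$, under (5) and (6). Let $L\ge1$ bound $\|\dot x\|$ on $[0,\tau_N]$, and also the norms and Lipschitz constants of $\phi$ and $\nabla h$ on $x([0,\tau_N])$. Then*

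$$\sum_{i=1}^{N-1}\min\Big\{\frac{\delta_i}{\alpha(\chi_i)},\ \delta_i^q\Big\}\le C(1+\tau_N),\tag{11}$$

*where $C$ depends only on $q,L,R,\chi_1,\Delta_{\max}$. In particular, the full series converges along every Zeno solution.*

**Proof.** Put $T=\tau_N$, and let $C$ change from line to line. Suppose that step $i\ge1$ ends with an alarm. As in Shen et al. (2024), let $I_i$ run from the last moment of the step with $h=\chi_i$ to $\tau_{i+1}$. On $I_i$ we have $h\le\chi_i$, so (9) gives

$$\delta_i\le\alpha(\chi_i)\Delta_i+E_i,\qquad E_i=\int_{I_i}e\,dt.\tag{12}$$

The steps $1,\dots,N-1$ fall into three cases.

**Case 1.** There is no alarm. At most $T/\Delta_{\max}$ steps are of this kind, and each contributes at most $\chi_1^q$.

**Case 2.** There is an alarm and $E_i\le\delta_i/2$. Then $\delta_i/\alpha(\chi_i)\le2\Delta_i$, so these steps contribute at most $2T$.

**Case 3.** There is an alarm and $E_i>\delta_i/2$. Let $J$ be the set of these steps. It remains to show that $\sum_JE_i^q\le C(1+T)$.

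*Class D.* For $i\in J$, $0<E_i\le\bar e_i\Delta_i$. Lemma 2 applies with $\Lambda=3L^3$, and gives

$$\sum_JE_i^{1/2}\le\Big(\sum_J\bar e_i\Big)^{1/2}\Big(\sum_J\Delta_i\Big)^{1/2}\le\sqrt{R\Lambda}\,(1+T).$$

*Class L.* Let $w_i=\hat\theta_i-\hat\theta_{i+1}$, so that $\|w_i\|=\mu_i$. By (4) and continuity, for $i\ge1$,

$$e=\nabla h^T\phi^Tw_i\ \text{ on step }i,\qquad\phi(x(t))^Tw_i=0\ \text{ for }t\le\tau_i.\tag{13}$$

Hence $|e|\le L^3\mu_i\Delta_i$ on step $i$.

*Class S$_r$.* By (13), the function $w_i$ vanishes on the interval $Z_i=z([0,\tau_i])$. If $Z_{i+1}$ is a point, then $e=0$ on step $i$. If $Z_i$ is not a point, the derivatives of $w_i$ of order below $r$ vanish at $z(\tau_i)$. Taylor's formula and the Cauchy–Schwarz inequality then give $|w_i(z)|\le\mu_i|z-z(\tau_i)|^{r-1/2}$. At most one index is covered by neither alternative. It contributes at most $\chi_1^q$ to (11), and we remove it from $J$.

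In the last two classes we have obtained $E_i\le C\mu_i\Delta_i^{\beta}$, with $\beta=2$ and $\beta=r+1/2$ respectively. In both, $q/2+q\beta=1$. Hölder's inequality and Lemma 1 yield

$$\sum_JE_i^q\le C\Big(\sum\mu_i^2\Big)^{q/2}\Big(\sum\Delta_i\Big)^{1-q/2}\le CR^q(1+T).$$

This proves (11). Along a Zeno solution, $x$ and $\xi_i$ are bounded. By Assumption 1, one value of $L$ then serves for all $N$. ∎

The next theorem shows that the resulting condition is exact.

**Theorem 2.** *Fix $\alpha$, $\Delta_{\max}$ and one of the classes D, L, S$_r$. A schedule is admissible if and only if*

$$\sum_{i\ge1}\min\Big\{\frac{\delta_i}{\alpha(\chi_i)},\ \delta_i^q\Big\}=\infty.\tag{14}$$

*If (14) fails, a planar system of the class, controlled by a QP (3), has a Zeno solution with $h(\tau_\infty)=0$. This solution leaves $\mathcal C$ if the limit estimate is held for any positive time after $\tau_\infty$. The initial error $R$ can be arbitrarily small. In class D, one can take $p=1$ and any $\bar d>0$, known or not.*

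**Proof.** Sufficiency follows from Theorem 1. Suppose that the series converges. In classes D and L, set $r=1$ in the formulas below.

(i) *Choice of the steps to be accelerated.* Let

$$J_1=\{i\ge1:\delta_i^q\le\delta_i/\alpha(\chi_i)\},\qquad J_2=\{i\ge1:i\notin J_1,\ \alpha(\chi_{i+1})<\alpha(\chi_i)/2\},$$

and $J=J_1\cup J_2$. For $i\in J_2$ we have $\delta_i^q<\alpha(\chi_i)^{q/(1-q)}$, and $\alpha(\chi_i)$ at least halves from one element of $J_2$ to the next. For $i\notin J$, the number $\delta_i/\alpha(\chi_{i+1})$ is at most twice the $i$th term of (14). Therefore

$$\sum_{i\in J}\delta_i^q<\infty,\qquad\sum_{i\notin J}\frac{\delta_i}{\alpha(\chi_{i+1})}<\infty.\tag{15}$$

(ii) *Construction of $h$.* Take $\chi_0>\chi_1$ and run $\dot h=-\alpha(h)$ with the trigger (6). Then $h(\tau_N)\to0$ as $N\to\infty$. Indeed, either $\tau_N\to\infty$, or all but finitely many steps end with an alarm.

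Keep this solution up to $\tau_N$, for a large $N$. Put $J'=\{N\}\cup\{i\in J:i>N\}$, $\delta_N'=h(\tau_N)-\chi_{N+1}$, and $\delta_i'=\delta_i$ for $i>N$. By (15),

$$\omega=(r+1)\sum_{i\in J'}(\delta_i')^q+\sum_{i>N,\ i\notin J}\frac{\delta_i}{\alpha(\chi_{i+1})}$$

tends to zero as $N\to\infty$. Choose $N$ with $\omega<\min\{1,\Delta_{\max}\}$, and with $\omega\le\bar d$ in class D.

Let $c_i=(\delta_i')^{1-q(r+1)}$ for $i\in J'$, and $c_i=0$ otherwise. On $J'$, this means $c_i=(\delta_i')^{1/5}$ in class L and $c_i=1$ in the other classes. Define $h$ and $\tau_i$ recursively by (6) and

$$\dot h=-\alpha(h)-c_i\frac{(t-\tau_i)^r}{r!}\quad\text{on step }i.\tag{16}$$

For $i\in J'$, a descent by $\delta_i'$ takes time at most $((r+1)!\,\delta_i'/c_i)^{1/(r+1)}\le(r+1)(\delta_i')^q$. For the other $i>N$, it takes at most $\delta_i/\alpha(\chi_{i+1})$. These times are below $\Delta_{\max}$. By induction, every step $i\ge N$ ends with an alarm. Hence $\tau_\infty\le\tau_N+\omega$ and $h(\tau_\infty)=0$.

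Append a step with index $\infty$, namely $[\tau_\infty,\tau_\infty+1]$, on which (16) holds with $c_\infty=\omega$. For $t>\tau_\infty$, $\dot h<0$ whenever $h\ge0$. It follows that $-1/2\le h<0$ on $(\tau_\infty,\tau_\infty+1]$.

(iii) *Realization by a closed loop.* Consider

$$\dot x_1=u+\langle\psi(x_2),\theta\rangle+d_1,\qquad\dot x_2=1,\qquad h=x_1,\qquad x(0)=(\chi_0,0).\tag{17}$$

The smallest input allowed by (2) is $u_0=-\alpha(x_1)-\langle\psi(x_2),\hat\theta_i\rangle+\hat\rho_i$. In (3), take $V=W=(x_1+1)^2/2$, $H=I$ and $F=(M,0)$. If $x_1>-1$ and $u_0\ge-M$, lowering a feasible $u$ to $u_0$ preserves feasibility and reduces the cost. So, for large $M$, the QP returns $u_0$ along the bounded solutions constructed below. Then

$$\dot h=-\alpha(h)+\langle\psi(t),\theta-\hat\theta_i\rangle+d_1+\hat\rho_i.\tag{18}$$

Define $y$ by $y^{(j)}(0)=0$ for $j<r$, by $y^{(r)}=-c_i$ on step $i$ for $0\le i\le\infty$, and by $y^{(r)}=0$ elsewhere. Let $P_i$ be its Taylor polynomial of degree $r-1$ at $\tau_i$. Then (16) reads $\dot h=-\alpha(h)+y-P_i$. We check that (18) takes this form in each class, with $\hat\theta_0=0$.

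*Class S$_r$.* Take $\theta=y$, so that $R^2\le\omega+\omega^2$. For $i\ge1$, the data up to $\tau_i$ fix the derivatives of $\vartheta$ of order below $r$ at $0$, and $\vartheta^{(r)}$ on $[0,\tau_i]$, and nothing else. Thus (5) gives $\hat\theta_i^{(r)}=y^{(r)}\mathbf 1_{[0,\tau_i]}$. Hence $\hat\theta_i(t)=P_i(t)$ for $t\ge\tau_i$.

*Class L.* Let $\mathcal H=\ell^2$, with coordinates indexed by $0\le j\le\infty$. Let $\psi_j(z)$ be the length of the part of step $j$ lying in $(-\infty,z]$. This $\psi$ is 1-Lipschitz. Take $\theta_j=-c_j$, so that $\langle\psi,\theta\rangle=y$ and $R^2\le\omega+\omega^2$. The data up to $\tau_i$ fix exactly the coordinates $j<i$. The other coordinates of $\hat\theta_i$ remain zero. Hence $\langle\psi(t),\hat\theta_i\rangle=y(\tau_i)=P_i$ for $t\ge\tau_i$.

*Class D.* Here $y$ is nonincreasing, with values in $[-2\omega,0]$. Take $p=1$, $\psi=1$, $\theta=\min y$, $d_1=y-\theta-\bar d$ and $\hat\rho_0=\bar d$. Then $|d_1|\le\bar d$ and $R\le2\omega$. For $i\ge1$, the set $\Xi(\tau_i)$ is given by

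$$\vartheta-\rho\le y(\tau_i)-\bar d,\qquad\vartheta+\rho\ge-\bar d .$$

If $\bar d$ is known, (5) gives $\hat\theta_i=y(\tau_i)$. If it is unknown, the projection acts separately on the orthogonal coordinates $\vartheta\pm\rho$, and leaves $\vartheta+\rho=\bar d$ unchanged. In both cases $\hat\theta_i-\hat\rho_i=y(\tau_i)-\bar d$, as required.

In each class, $\xi_i$ converges in norm, and its limit is given by the same formulas with $i=\infty$. The closed loop therefore reproduces (16), including the appended step. ∎

**Corollary 1.** *No geometric schedule is admissible for D, L or S$_r$. Under Assumption 2, the schedule $\chi_i=\chi_1i^{-a}$, $a>0$, is admissible exactly when $a\le1$ in class D, $a\le3/2$ in class L, and $a\le r$ in class S$_r$.*

**Proof.** Geometric levels have $\sum\delta_i^q<\infty$. For power levels, $\delta_i$ is of order $i^{-a-1}$, and $\delta_i/\alpha(\chi_i)$ is at least a constant times $1/i$. So (14) holds exactly when $q(a+1)\le1$. ∎

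**Remark 4.** The exponent $2/5$ also matters for finite $p$. Under (14), inequality (11) bounds the number of triggers in $[0,T]$, and hence bounds $h$ from below, by quantities that depend on $L$ and $R$ but not on $p$. If (14) fails, keep only the coordinates $N,\dots,N+p-1$ in the class L construction. The solution is unchanged up to $\tau_{N+p}$. Thus $h$ falls to $\chi_{N+p}$ before a fixed time, with $L$ and $R$ bounded uniformly in $p$. For geometric levels this value is exponentially small in $p$.

The next theorem examines the geometric rule more closely.

**Theorem 3.** *Consider the scheme (5)–(7) under Assumption 1.*

*(i) Let $\bar d>0$ be known. Suppose that $h(x^*)=0$, that $\phi(x^*)\nabla h(x^*)\ne0$, and that $k$ meets (2) with equality for all $(x,\vartheta)\in\mathcal C\times\mathcal H$ near $(x^*,\theta)$. Then there are estimates $\hat\theta_0$ arbitrarily close to $\theta$ for which every $x(0)$ close enough to $x^*$, with $h(x(0))>0$, has a Zeno solution for some disturbance bounded by $\bar d$.*

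*(ii) Let $\bar d=0$ be known, let Assumption 2 hold, and let $s>1$. Zeno solutions are excluded for all systems with $p\le\infty$ and a Gevrey regressor of order $s$ (Definition 1) if and only if $s\le2$.*

**Proof.** (i) Put $\nu=\nabla h/\|\nabla h\|$ and $D(x,\vartheta)=\phi(x)^T(\vartheta-\theta)-\bar d\,\nu(x)$. Take $\hat\theta_0=\theta+\epsilon\,\phi(x^*)\nu(x^*)$. For small $\epsilon>0$,

$$\|D(x^*,\hat\theta_0)\|^2=\bar d^2-2\epsilon\bar d\,\|\phi(x^*)\nu(x^*)\|^2+O(\epsilon^2)<\bar d^2 .$$

Hence there are $\beta,\varrho>0$ such that, on

$$\mathcal B=\{(x,\vartheta):x\in\mathcal C,\ \|x-x^*\|\le\varrho,\ \|\vartheta-\hat\theta_0\|\le\varrho\},$$

constraint (2) is an equality, $\|D\|\le\bar d-2\beta$ and $\|\nabla h\|\ge\beta$.

On step $i$, generate a solution with $d=D(x,\hat\theta_i)-(t-\tau_i)\nu(x)$, and record $d$ as a function of time. As long as $(x,\hat\theta_i)\in\mathcal B$ and $t\le\beta$, we have $\|d\|\le\bar d-\beta$. The speed $\|\dot x\|$ is then bounded by a constant $\bar v$, and

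$$\phi^T(\theta-\hat\theta_i)+d=-(\bar d+t-\tau_i)\nu,\qquad\dot h\le-\beta(t-\tau_i).\tag{19}$$

On $[0,\tau_{i+1}]$, the left side of (4) is at most $\bar d+\Delta_i$ for $\vartheta=\hat\theta_i$, and at most $\bar d-\beta$ for $\vartheta=\theta$. By convexity, $\hat\theta_i+(\Delta_i/\beta)(\theta-\hat\theta_i)$ satisfies (4). Therefore $\mu_i\le R\Delta_i/\beta$.

If $\|x(0)-x^*\|\le\varrho/2$, it follows that $\mathcal B$ is not left before

$$T_0=\min\{\beta,\ \Delta_{\max},\ \varrho/(2\bar v),\ \varrho\beta/R\}.$$

Until then, (19) limits the length of step $i$ to $\sqrt{2\delta_i/\beta}$. By (7), $\sum_{i\ge0}\sqrt{2\delta_i/\beta}=O(\sqrt{h(x(0))})$. This is below $T_0$ for $x(0)$ near $x^*$, so $\tau_\infty<T_0$.

(ii) Let $s\le2$, and suppose that a Zeno solution exists. Then $\Delta_i\to0$. For large $i$, step $i$ ends with an alarm and $\alpha(\chi_i)\Delta_i\le\kappa\chi_i\Delta_i\le\delta_i/2$. So $E_i\ge\delta_i/2$ by (12).

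By (13), the smooth function $\langle\psi(\cdot),w_i\rangle$ vanishes on $Z_i=z([0,\tau_i])$. Since $E_i>0$, the interval $Z_{i+1}$ is not a point. Thus, for large $i$, all derivatives of this function vanish at $z(\tau_i)$. Taylor's formula of order $i$ gives, on step $i$,

$$|e|\le LR\,A^{i+1}(i!)^2\frac{(L\Delta_i)^i}{i!}\le LRA\,(AL\,i\Delta_i)^i .$$

Hence $\gamma_1^i\le C(AL\,i\Delta_i)^i$ for a constant $C$, and $\liminf i\Delta_i\ge\gamma_1/(AL)$. This contradicts $\sum\Delta_i<\infty$.

Now let $s>2$. Put $\Gamma(z)=\exp(-z^{-1/(s-1)})$ for $z>0$, and $\Gamma(z)=0$ otherwise. This function is Gevrey of order $s$ (Rodino, 1993, Section 1.4). Let $\Phi(z)=\int_0^z\Gamma$. Define $h$ and $\tau_i$ by (6), (7) and

$$\dot h=-\alpha(h)-K\,\Gamma(t-\tau_i)/(i+1)^2\quad\text{on step }i\ge0.\tag{20}$$

Choose $K$ so large that $\Phi^{-1}((i+1)^2\chi_i/K)<\Delta_{\max}$ for all $i$. By induction, each step ends with an alarm within this time. For small $z$, $\Phi(2z)\ge z\Gamma(z)\ge\Gamma(z)^2$. So $\Phi^{-1}(w)\le2(\tfrac12\ln\tfrac1w)^{1-s}$ for small $w$. Therefore $\Delta_i=O(i^{1-s})$ and $\tau_\infty<\infty$.

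In (17), take $\mathcal H=\ell^2$, $\hat\theta_0=0$, $\psi_j(z)=\Gamma(z-\tau_j)/(j+1)$ and $\theta_j=-K/(j+1)$ for $j\ge0$. The $\tau_j$ are bounded and the weights are square-summable, so $\psi$ is Gevrey of order $s$. On $[0,\tau_i]$, the functions $\psi_0,\dots,\psi_{i-1}$ are linearly independent and the others vanish. Thus $\hat\theta_i$ agrees with $\theta$ in the coordinates $j<i$ and is zero elsewhere. Then (18) coincides with (20). ∎

A fixed admissible schedule has a cost. If $\dot h=-\kappa h$, the levels $\chi_1/i$ raise of the order of $e^{\kappa t}$ alarms by time $t$, even with an exact model. The counting rule avoids this by slowing down only when the estimate changes.

**Theorem 4.** *Consider the scheme (5), (6), (8) under Assumptions 1 and 2, with any $p\le\infty$ and any $\bar d\ge0$, known or not. Put $\lambda=\max\{\kappa,1/\Delta_{\max}\}$.*

*(i) On step $i\ge1$, $h(t)\ge\chi_1e^{-\lambda t}(m_i+1)^{-a}$. If $\xi_{i+1}=\xi_i$, then $\Delta_i\ge a/(\lambda(m_i+1))$.*

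*(ii) There is no Zeno solution. If $\mathcal C$ is compact, every maximal solution exists for all time, with $h>0$ and bounded input and estimates.*

*(iii) If $p<\infty$ and $\bar d=0$ is known, then $m_i\le p+1$.*

**Proof.** (i) Suppose that $\xi_{i+1}=\xi_i$. Then $e\le0$ on step $i$ by (10). If the step ends with an alarm, $\dot h\ge-\kappa h$ on $I_i$, so $\ln(\chi_i/\chi_{i+1})\le\kappa\Delta_i$. Otherwise $\ln(\chi_i/\chi_{i+1})\le1=\Delta_i/\Delta_{\max}$. In both cases

$$\frac a{m_i+1}\le\ln\frac{\chi_i}{\chi_{i+1}}\le\lambda\Delta_i .$$

A step that changes the estimate leaves $m_i^a\chi_i$ unchanged. Hence

$$m_i^a\chi_i\ge\chi_1e^{-\lambda\tau_i}.\tag{21}$$

The bound on $h$ follows from $h\ge\chi_{i+1}=m_i^a\chi_i/(m_i+1)^a$.

(ii) Along a Zeno solution, $m_i$ must be unbounded by (i). For each $m\ge1$, pick a step with $m_i=m$. Bernoulli's inequality gives $\delta_i\ge a\chi_i/(m+1)$. With (21),

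$$\frac{\delta_i}{\alpha(\chi_i)}\ge\frac a{\kappa(m+1)},\qquad\delta_i^{1/2}\ge\frac{(a\chi_1e^{-\lambda\tau_\infty})^{1/2}}{m+1}.$$

So the series in (11) diverges for $q=1/2$, which contradicts Theorem 1. The remaining claims follow from Lemma 1 and Assumption 1.

(iii) The sets $\Xi(\tau_i)$ are nested affine spaces, and their dimension drops whenever $m_i$ increases. This is the count of Shen et al. (2024). ∎

**Remark 5.** Ho et al. (2021) bound the number of mistakes of a consistent-model controller through a positive robustness margin and the movement of the estimates. No such margin is available in (2). Lemma 2 uses the variation of the regressor instead. It needs only $\xi_i\in\Xi(\tau_i)$ and a bound on $\|\xi_i-\xi^*\|$. Hence (14) with $q=1/2$ is sufficient for every identifier whose estimates are bounded and consistent.

**Remark 6.** The necessity statements concern the projection (5) and the untightened constraint (2). They do not cover schemes that add a buffer or deliberately choose a pessimistic estimate. Also, a uniform lower bound on the lengths of the steps that change the estimate is not claimed.

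## 5 An Illustrative Example

The bounds below are obtained analytically. Consider (17) with the input $u_0$ and with $\alpha(w)=2w$, $\chi_0=100$, $\chi_1=20$, $\gamma_1=0.5$ and $\Delta_{\max}=8$. These constants follow the cruise control example of Shen et al. (2024).

Let $p=1$, $\psi=1$, $\theta=-0.02$ and $\hat\theta_0=0$, and let $\bar d=0.01$ be known. The disturbance equals $0.01$ until $t_*=\frac12\ln81920\approx5.66$. It then decreases with slope $-0.01$ for two seconds, and stays constant afterwards. Up to $t_*=\tau_{15}$ the estimate does not change, and $h=100e^{-2t}$ falls to $\chi_{15}\approx1.22\times10^{-3}$. During the ramp,

$$\dot h=-2h-0.01(t-\tau_i).$$

**Case I: geometric rule.** Here $\Delta_{15+j}\le(100\chi_{15}2^{-j})^{1/2}$ for $j\ge0$, and these bounds add up to less than $1.2$. All levels are spent before $t_*+1.2$. The ramp is still running at that moment, so holding the limit estimate takes the state out of $\mathcal C$.

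**Case II: counting rule with $a=1$.** The solution is the same up to $t_*$. The $m$th step of the ramp starts at level $\chi_{15}/m$, and its length $\Delta$ satisfies

$$\frac{\chi_{15}}{m(m+1)}\le\frac{2\chi_{15}}m\,\Delta+0.005\,\Delta^2 .$$

With $w=(m+1)\Delta$, this implies $1\le2w+4.1w^2$, so $\Delta>0.3/(m+1)$. Since $\sum_{m=1}^{82}1/(m+1)>4$, at most 81 updates occur in the same $1.2$ seconds, and $h\ge\chi_{15}/83$ throughout. By Theorem 4, the solution does not become Zeno later.

## 6 Conclusion

Under exact state measurement and instantaneous updates, the admissible alarm levels of the safety-triggered batch identifier have been characterized by the divergence of one series. Its exponent is $1/2$ under bounded disturbances. Without disturbances it is $2/5$ for Lipschitz regressors with infinitely many parameters, and $1/(r+1)$ for Sobolev models of one coordinate. Geometric levels meet none of these conditions. When $\alpha$ is at most linear near zero, the counting rule restores the guarantee without bounds on the parameters or the disturbance being known. Measurement noise, update delays and uncertain input gains remain to be studied.
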